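# Limits of Worst-Case Optimal Saturation under Functional Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elementary saturation looks for the matches of a flattened clause in an example. When the body predicates are distinct and unconstrained, this takes time polynomial in the input and in the largest number of matches that the clause can have on examples of that size. We prove two results showing that this principle breaks down when the predicates are declared functional. First, there is a clause language in which every clause, however long, has at most $N^{O(\log N)}$ matches in every example with $N$ facts per predicate, and for which θ-subsumption is NP-hard under randomised quasi-polynomial reductions. Second, there is a single clause that has at most $N^{46/31}$ matches, but whose subsumption test needs $N^{3/2-o(1)}$ processors or memory cells on any priority CRCW PRAM running in time $o(\log N/\log\log N)$. The second result uses no complexity assumption. The case of sequential algorithms for a fixed clause remains open.

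## 1 Introduction

### 1.1 Motivations

The ITOU system [Rouveirol 92] completes a domain theory by saturating an example and then truncating the result. Its deductive steps all consist in matching the body of a clause against a set of ground facts. Two features of ITOU give these facts a special form. Flattening turns function symbols into predicates whose last argument is fixed by the others. The functional relation bias declares further dependencies of this kind, possibly in several directions, as for addition. ITOU exploits the declarations by marking the variables whose values are forced.

A clause in which a few variables mark all the others has few matches, and they are easy to find. Marking is not the only way in which declarations limit the number of matches. We therefore ask:

*If the declarations guarantee that a clause has few matches, can these matches be found quickly?*

A positive answer would give the most liberal bias of this kind for bottom-up learning: admit every clause whose saturation step has a small result. In database terms, the question asks for a worst-case optimal join algorithm under functional dependencies [Ngo 18]. Such algorithms exist when there are no dependencies [Ngo et al. 18]. With dependencies, the known guarantee is the polymatroid bound, which can exceed the true number of matches [Abo Khamis et al. 17].

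We give two negative answers.

- When the clause is part of the input, a quasi-polynomial bound on the number of matches does not yield a quasi-polynomial subsumption test, unless NP has randomised quasi-polynomial algorithms (section 3).
- When the clause is fixed, fast parallel machines cannot meet the worst-case number of matches, even up to a small polynomial factor (section 4).

Both results use only the flattening predicates of binary function symbols. Section 2 recalls the situation without declarations, and section 5 discusses related works. The proofs are in the annex.

### 1.2 Notations

A *functional clause* has a propositional head and a body made of literals $f(U,V,W)$. The arguments are variables, not necessarily distinct, and no predicate symbol occurs twice. Each predicate is declared functional: its first two arguments fix the third.

An *example* is a ground clause with the same head. We identify it with the set of facts in its body. It is *legal* if it contains no two facts $f(a,b,c)$ and $f(a,b,c')$ with $c\ne c'$. A *match* of $C$ in $E$ is a substitution that sends the body of $C$ into $E$. Thus $C$ θ-subsumes $E$ iff it has a match.

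We write $[n]$ for $\{1,\dots,n\}$. Logarithms are natural, $H$ is Shannon entropy and $I$ is mutual information. *Quasi-polynomial* in $m$ means $2^{(\log m)^{O(1)}}$.

## 2 Cost of Elementary Saturation

**Definition 1:** $M(C,N)$ is the largest number of matches of $C$ in a legal example with at most $N$ facts per predicate.

For instance, the body $f(X,Y,Z)\wedge g(Z,Y,V)$ can have $N^2$ matches in an arbitrary example. In a legal one it has at most $N$, since the first literal marks $V$.

Let $M_0(C,N)$ be the same maximum over all examples, legal or not. An argument of [Grohe and Marx 14] lists the matches in time polynomial in $|C|$, $N$ and $M_0(C,N)$. Order the variables, and let $\Omega_i$ contain the assignments to the first $i$ variables that are compatible with each literal taken alone. Keep the facts that are instances of their literal, and overwrite with one fixed constant the positions of the later variables. The resulting example has $|\Omega_i|$ matches, so $|\Omega_i|\le M_0(C,N)$. One obtains $\Omega_{i+1}$ from $\Omega_i$ by trying at most $N$ values.

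Overwriting arguments destroys legality, so this argument does not apply to $M(C,N)$. The next section shows that the difficulty is essential.

## 3 A hard language with few matches

### 3.1 Statement

**Theorem 1:** There are a constant $c$ and a quasi-polynomial time algorithm that maps a propositional formula $\varphi$ to a functional clause $C_\varphi$ and a legal example $E_\varphi$ such that:

1. the matches of $C_\varphi$ in $E_\varphi$ are in bijection with the satisfying assignments of $\varphi$;
2. if $\varphi$ has at most one satisfying assignment, then $M(C_\varphi,N)\le N^{c\log N}$ for every $N\ge2$.

The second property concerns all legal examples, in which the predicates may denote arbitrary partial functions. The bound does not depend on the length of the clause.

Let $\mathcal L$ be the language of functional clauses $C$ such that $M(C,N)\le N^{c\log N}$ for every $N\ge 2$.

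**Corollaries:**

1. Suppose that θ-subsumption of legal examples by clauses of $\mathcal L$ is decidable in quasi-polynomial time. Then every problem in NP has a randomised quasi-polynomial algorithm with one-sided error.
2. Suppose that θ-subsumption of legal examples by functional clauses is decidable in time quasi-polynomial in $|C|+|E|+M(C,N)$, where $N$ is the largest number of facts of one predicate in $E$. Then every problem in NP has a deterministic quasi-polynomial algorithm.

### 3.2 Dependencies as flattened circuits

We describe $C_\varphi$ by a set of *main variables* and a list of *dependencies* $V_1,\dots,V_k\to V$, with $k\geq1$. Each dependency comes with a circuit of binary gates, whose wires carry values from sets of polynomial size.

We flatten these circuits. Each gate becomes a literal with its own predicate, each internal wire becomes a fresh variable, and the output wire is $V$ itself. A unary gate reads its input twice. Several circuits may have the same output variable. The example $E_\varphi$ consists of the tables of the gates, so it is legal.

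The only property that we use for other examples is the following.

> In a legal example, two matches that agree on $V_1,\dots,V_k$ agree on $V$ and on the internal wires of the circuit.

### 3.3 Two tools

The first tool is a code whose erasures can be repaired by marking. It is the expander code of [Sipser and Spielman 96]. A *check* of a binary code is a set of positions on which every codeword sums to $0$ modulo 2.

**Lemma 1:** Let $\alpha=1/500$. Given $k$, one can build in time polynomial in $k$ a binary linear code of dimension at least $k$ and length $n$, and a list of checks of size at least 2, with the following property. If $D\subseteq[n]$ is nonempty and no listed check meets $D$ in exactly one position, then $|D|\ge\alpha n$.

The second tool is label cover. An instance is a bipartite multigraph with a label set $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(w,v)$. A labelling satisfies $e$ if $\pi_e$ sends the label of $w$ to the label of $v$.

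**Fact 1** [Arora et al. 98], [Raz 98]**:** Given a Boolean circuit $\psi$ of size $m$ and $0<s\le1/2$, one can build in time $m^{O(\log(1/s))}$ a label cover instance with $|\Sigma|\le(1/s)^{O(1)}$, and a circuit for each vertex, such that:

- on any satisfying assignment of $\psi$, these circuits output labels that satisfy every edge;
- if $\psi$ is unsatisfiable, no labelling satisfies more than a fraction $s$ of the edges.

The circuits exist because the proof string of the PCP theorem is computed from the witness in polynomial time.

### 3.4 The clause

Apply Lemma 1 with $k=|\varphi|$, and fix a linear injection from the assignments of $\varphi$ into the code. Let $\mathcal S\subseteq\{0,1\}^n$ be the image of the satisfying assignments. Membership in $\mathcal S$ has a circuit of polynomial size.

A *test* is a pair $p=(a,\beta)\in[n]\times\{0,1\}$. It *holds* for a word $x$ if $x_a=\beta$. Let $\nu$ be the least power of two with $\nu\ge n$. For each test $q$, let $G_q$ be the instance given by Fact 1, with $s=1/(2\nu)$, for the circuit

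$$x\in\mathcal S\ \text{ and }\ q\text{ holds for }x.$$

We take these instances disjoint, without isolated vertices, and with a common label set $\Sigma$. Let $\mathcal F$ be a pairwise independent family of functions $\Sigma\to[\nu]$ of polynomial size. Affine maps of a field of characteristic two, followed by a projection, form such a family.

Each main variable has an intended value, which depends on a word $x\in\{0,1\}^n$.

| Variable | Indices | Intended value |
|---|---|---|
| $X_a$ | $a\in[n]$ | $x_a$ |
| $O$ | | 1 if $x\in\mathcal S$, otherwise 0 |
| $A_{p,q}=A_{q,p}$ | tests $p,q$, possibly equal | 1 if both tests hold, otherwise 0 |
| $L_z$ | vertex $z$ of $G_q$ | the label computed for $z$ if $q$ holds, otherwise $\bot$ |
| $P_{p,z,\sigma}$ | test $p$, vertex $z$, $\sigma\in\Sigma$ | 1 if $p$ holds and $L_z=\sigma$, otherwise 0 |
| $U_{v,F}$ | vertex $v$, $F\in\mathcal F$ | $x_{F(L_v)}$ if this is defined, otherwise 0 |

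In the following dependencies, $p=(a,\beta)$ and $q=(b,\gamma)$ range over all tests, and $e=(w,v)$ ranges over the edges of $G_q$.

- **(D1)** $X_1,\dots,X_n\to V$ for every other main variable $V$, computing its intended value. We also include $X_1\to O$, computing the constant 1.
- **(D2)** $X_a,X_b\to A_{p,q}$ and $A_{p,p}\to X_a$.
- **(D3)** Let $K$ be a listed check, and let $(\beta_j)_{j\in K}$ be bits such that $\sum_{j\in K}(1-\beta_j)$ is even. Each of the variables $A_{(j,\beta_j),q}$, for $j\in K$, is computed from the others as their sum modulo 2.
- **(D4)** $L_w\to L_v$ and $L_w\to X_b$.
- **(D5)** $X_a,L_z\to P_{p,z,\sigma}$ for every vertex $z$ and label $\sigma$.
- **(D6)** $(P_{p,w,\sigma})_{\sigma\in\Sigma}\to A_{p,q}$, computing the disjunction.
- **(D7)** $P_{p,v,\pi_e(\sigma)},L_w\to P_{p,w,\sigma}$. The output is 1 iff the inputs are $1$ and $\sigma$.
- **(D8)** $U_{v,F},L_v\to P_{p,v,\tau}$ whenever $F(\tau)=a$. The output is 1 iff the inputs are $\beta$ and $\tau$.

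The functions in (D2) and (D5) are read off the table. In (D4), the first function is $\pi_e$, extended by $\bot\mapsto\bot$. The second returns $1-\gamma$ on $\bot$ and $\gamma$ otherwise.

Let us explain the design. If $\mathcal S\subseteq\{x^*\}$, every test that fails for $x^*$ has an unsatisfiable instance $G_q$. Comparing two matches produces a list of labels at the vertices of such an instance, and the dependencies make these lists consistent along the edges. Many lists must therefore be long. A long list at $v$ forces the single variable $U_{v,F}$ to carry information about a constant fraction of all the $X_a$. Fixing $O(\log N)$ such variables, together with their labels, exhausts on average the information in a match.

## 4 A fixed clause

Theorem 1 leaves room for an algorithm whose cost is $M(C,N)$ times a large factor depending on $C$. For parallel machines we can exclude this as well.

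### 4.1 The box clause

Write $\langle U,V,W\rangle$ for $f(U,V,W)\wedge f'(V,W,U)\wedge f''(W,U,V)$, with three fresh predicates. Any two variables of such a *triple* fix the third, as for addition.

**Definition 2:** The *box clause* $C_\square$ has the sixteen variables $X,Y,Z,R_{ij},S_{jk},T_{ik},T'$, where $i,j,k\in\{0,1\}$. Its body consists of the triples

$$\langle X,Y,R_{ij}\rangle,\quad\langle Y,Z,S_{jk}\rangle,\quad\langle X,Z,T_{ik}\rangle,\quad\langle X,Z,T'\rangle,\quad\langle T_{11},T',X\rangle,$$

and of eight further triples, called *faces*:

$$\langle R_{ij},S_{jk},T_{ik}\rangle\ \text{ for }(i,j,k)\ne(1,1,1),\qquad\langle R_{11},S_{11},T'\rangle .$$

The variables $X,Y,Z$ mark all the others. One can thus find the matches by listing the $O(N^{3/2})$ triangles on $X,Y,Z$ and testing each of them. The number of matches is polynomially smaller.

**Theorem 2:** $M(C_\square,N)\le N^{46/31}$.

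### 4.2 Parallel subsumption tests

**Definition 3:** A *machine of size $W$* is a priority CRCW PRAM with at most $W$ processors and $W$ memory cells. Cells and processor states hold $O(\log N)$ bits. In one step, each processor reads a cell, changes state and may write to a cell. In a write conflict, the processor with the lowest number wins. The transition functions are arbitrary and may depend on $N$.

The input is an array of $N$ facts for each predicate, with integers of size $O(N)$ as constants. The answer is left in a designated cell.

**Theorem 3:** Let $\varepsilon>0$ and $t(N)=o(\log N/\log\log N)$. For large $N$, no machine of size $N^{3/2-\varepsilon}$ decides in $t(N)$ steps whether $C_\square$ θ-subsumes a given legal example.

Since $46/31<3/2$, no such machine is worst-case optimal. Without declarations, parallel machines do come within a factor $N^\varepsilon$ of the worst-case bound in constant time [Keppeler et al. 23].

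## 5 Related works

### 5.1 ITOU and GOLEM

The marking test of [Rouveirol 92], the determinacy of GOLEM [Muggleton and Feng 92] and the subsumption algorithm of [Kietz and Lübbe 94] all use uniqueness by propagating values. In each case, the reason for uniqueness is also a way of computing the value. Theorem 1 separates these two roles of a functional declaration.

### 5.2 Size bounds and PANDA

Without dependencies, the worst-case number of matches is determined in [Grohe and Marx 14] and [Atserias et al. 13], and attained algorithmically in [Ngo et al. 18]. Bounds under dependencies were introduced in [Gottlob et al. 12]. The true exponent is the entropic bound [Gogacz and Toruńczyk 17].

PANDA attains the larger polymatroid bound, and the two bounds can differ [Abo Khamis et al. 17]. Separations between the corresponding widths are studied in [Lanzinger et al. 26]. Such separations show that one particular guarantee is not tight, but they do not exclude a better algorithm. Evaluation in entropic-width time is listed as an open problem in [Abo Khamis and Chen 26]. We know of no earlier lower bound above the entropic bound.

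### 5.3 Origin of the techniques

Decoding short lists into a labelling is standard since [Lund and Yannakakis 94]. Conditioning repeatedly to lower an average entropy follows [Raghavendra and Tan 12].

The box clause is a broken Reidemeister configuration. Theorem 2 combines the box argument of [Erdős 64] with the conditional copies of [Zhang and Yeung 98]. Related configurations are used in [Yashfe 25].

Theorem 3 adapts the planting method of [Rossman 08] and [Li et al. 17]. We treat concurrent writes directly, because a simulation by circuits would lose too large a polynomial factor.

## 6 Conclusion

Functional declarations can make the result of a saturation step small without making the step easy. With the clause as input, this holds for all algorithms, under the complexity assumptions of the corollaries. With a fixed clause, it holds unconditionally for the machines of Theorem 3. A bias meant to keep subsumption tractable must therefore bound more than the number of matches.

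Two questions are not settled here. We do not know whether $N^{O(\log N)}$ can be replaced by $N^{O(1)}$ in Theorem 1. We also do not know whether a sequential algorithm can test the box clause in time $N^{3/2-\varepsilon}$.

## ANNEX

### Proof of Lemma 1

Fix a large $d$ for which there are explicit $d$-regular graphs with second eigenvalue at most $d/100$ [Lubotzky et al. 88]. By the Gilbert–Varshamov bound, there is a binary linear code of length $d$, rate at least $2/3$ and distance at least $d/20$. We may assume that none of its coordinates is identically zero, since such a coordinate can be replaced by a copy of another.

Take such a graph with $g$ vertices and $n=gd/2\ge3k$ edges, where $n$ is polynomial in $k$. A codeword assigns bits to the edges so that every vertex sees a word of the small code. The dimension is at least $n-gd/3=n/3$. At each vertex, list the supports of all nonzero dual words of the small code. They have size at least 2.

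Suppose that $D$ contains at least one, but fewer than $d/20$, of the edges at some vertex. The corresponding columns of the small parity check matrix are independent. Some listed check then meets $D$ exactly once.

So, under the hypothesis of the lemma, every vertex touched by $D$ has at least $d/20$ edges in $D$. Let $J$ be the set of these vertices. By [Alon and Chung 88], $J$ spans at most $\frac{d|J|}{2}\left(\frac{|J|}{g}+\frac1{100}\right)$ edges. It spans at least $|D|\ge d|J|/40$ edges. Hence $|J|\ge g/25$ and $|D|\ge n/500$. □

### Proof of Theorem 1

There are $2n$ label cover instances, each of size $n^{O(\log n)}$, and $|\Sigma|$ and $|\mathcal F|$ are polynomial. The construction therefore takes quasi-polynomial time.

**(1) Matches in $E_\varphi$.** By (D1), a match gives the main variables their intended values for some word $x$, and gives $O$ the value 1. Hence $x\in\mathcal S$, and $x$ determines the match.

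Conversely, let $x\in\mathcal S$. We check that the intended values satisfy all dependencies. For (D3), the truth value of the test $(j,\beta_j)$ is $x_j+1-\beta_j$ modulo 2, and these values sum to zero over $K$. For (D4), (D6) and (D7), there are two cases. If $q$ holds, the labels satisfy every edge of $G_q$. If not, they are all $\bot$. The dependencies hold in both cases. The remaining ones are immediate from the table.

**(2) Matches in any legal example.** Assume $|\mathcal S|\le1$, and choose a codeword $x^*$ with $\mathcal S\subseteq\{x^*\}$. Put

$$p_a=(a,1-x^*_a),\qquad A_{ab}=A_{p_a,p_b},\qquad G_b=G_{p_b}.$$

No word of $\mathcal S$ passes the test $p_b$. So, for every $b$, no labelling satisfies more than a fraction $1/(2\nu)$ of the edges of $G_b$.

Fix a legal example with at most $N$ facts per predicate. Every variable takes at most $N$ values in its matches. In steps 1 to 4, $\Omega$ is any set of at least two matches.

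*Step 1: distinct matches $\omega,\omega'$ differ on $A_{ab}$ for at least $\alpha^2n^2$ pairs $(a,b)$.*

Let $D\subseteq[n]^2$ be the set of these pairs. It is symmetric. By (D1), the matches differ on some $X_a$, and by (D2) we get $(a,a)\in D$.

Since $x^*$ is a codeword, (D3) applies to $(A_{jb})_{j\in K}$ for every listed check $K$ and every $b$. So no listed check meets a column of $D$ exactly once. By Lemma 1, every nonempty column has at least $\alpha n$ elements. One nonempty column yields, by symmetry, at least $\alpha n$ nonempty columns. The claim follows.

*Step 2: many quadruples are good.*

For $\omega,\omega'\in\Omega$ and $a,b\in[n]$, call $(\omega,\omega',a,b)$ *good* if no $\eta\in\Omega$ satisfies

$$\eta(X_a)=\omega'(X_a),\qquad\eta(X_b)=\omega(X_b),\qquad\eta(A_{ab})=\omega(A_{ab}).$$

Suppose that neither $(\omega,\omega',a,b)$ nor $(\omega',\omega,b,a)$ is good. The two witnesses agree on $X_a$ and $X_b$, and hence on $A_{ab}$ by (D2). Therefore $\omega(A_{ab})=\omega'(A_{ab})$.

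Draw $\omega,\omega',a,b$ independently and uniformly. The matches are distinct with probability at least $1/2$. By step 1, they differ on $A_{ab}$ with probability at least $\alpha^2/2$. The two quadruples above have the same distribution, so

$$\Pr[(\omega,\omega',a,b)\text{ is good}]\ge\alpha^2/4 .$$

*Step 3: a good quadruple is often excluded.*

Fix a good quadruple. For an edge $e=(w,v)$ of $G_b$ and $F\in\mathcal F$, say that $(e,F)$ *excludes* the quadruple if no $\eta\in\Omega$ satisfies

$$\eta(X_a)=\omega'(X_a),\qquad\eta(L_w)=\omega(L_w),\qquad\eta(U_{v,F})=\omega(U_{v,F}).\tag{$*$}$$

We claim that a uniform pair $(e,F)$ excludes it with probability at least $1/4$.

Call a vertex $z$ of $G_b$ *open* if some $\eta\in\Omega$ has $\eta(X_a)=\omega'(X_a)$ and $\eta(L_z)=\omega(L_z)$. For an open vertex with witness $\eta$, put

$$\Lambda_z=\{\sigma\in\Sigma:\ \eta(P_{p_a,z,\sigma})\ne\omega(P_{p_a,z,\sigma})\}.$$

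By (D5), this list does not depend on the witness.

Let $e=(w,v)$ be an edge such that $w$ is open, with witness $\eta$. By (D4), $\eta$ is also a witness for $v$, and $\eta(X_b)=\omega(X_b)$. Goodness gives $\eta(A_{ab})\ne\omega(A_{ab})$. By (D6), $\Lambda_w$ is nonempty. By (D7), $\pi_e(\Lambda_w)\subseteq\Lambda_v$.

Call $e$ *short* if $w$ is open and $|\Lambda_v|<\nu$. Give every vertex that has a nonempty list an independent uniform label from this list, and label the other vertices arbitrarily. Each short edge is satisfied with probability at least $1/\nu$. The bound $1/(2\nu)$ implies that at most half of the edges are short.

Consider an edge that is not short. If $w$ is not open, then $(e,F)$ excludes the quadruple for every $F$. Otherwise, select $\nu$ labels in $\Lambda_v$. By pairwise independence and inclusion-exclusion, $F$ sends at least one of them to $a$ with probability at least

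$$\nu\cdot\frac1\nu-\binom\nu2\frac1{\nu^2}\ \ge\ \frac12 .$$

Suppose that $F(\tau)=a$ with $\tau\in\Lambda_v$, and that $\eta$ satisfies $(*)$. By (D4), $\eta$ is a witness for $v$. By (D8), it agrees with $\omega$ on $P_{p_a,v,\tau}$. This contradicts $\tau\in\Lambda_v$. So $(e,F)$ excludes the quadruple, and the claim is proved.

*Step 4: two variables are informative about an average $X_a$.*

Draw $b$, then an edge $e$ of $G_b$, then $F$. These choices are independent of $(\omega,\omega',a)$. By steps 2 and 3, some fixed choice of $(b,e,F)$ has the following property, where $Y=(L_w,U_{v,F})$. With probability at least $\alpha^2/16$ over $(\omega,\omega',a)$, the pair $(\omega'(X_a),\omega(Y))$ is not a value of $(X_a,Y)$ on $\Omega$.

Give $\Omega$ the uniform distribution. Let $\rho_a$ be the mass that the product of the laws of $X_a$ and $Y$ gives to the support of their joint law. Jensen's inequality gives $I(X_a;Y)\ge-\log\rho_a\ge1-\rho_a$. Hence

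$$\frac1n\sum_a I(X_a;Y)\ \ge\ \frac{\alpha^2}{16}.$$

*Step 5: induction.*

For a nonempty set $\Omega$ of matches, put $\Phi(\Omega)=\frac1n\sum_aH(X_a)$, under the uniform distribution. Let $c=32/\alpha^2$. We show by induction on $|\Omega|$ that

$$\log|\Omega|\le c\,\Phi(\Omega)\log N .$$

This is clear for a single match. Otherwise take $Y$ from step 4. It is not constant, so its fibres $\Omega_y$ are smaller than $\Omega$. The conditional distribution on each fibre is uniform. Thus the mean of $\Phi(\Omega_Y)$ is $\frac1n\sum_aH(X_a\mid Y)$, which is at most $\Phi(\Omega)-\alpha^2/16$. It follows that

$$\log|\Omega|=H(Y)+\mathbb E\log|\Omega_Y|\le2\log N+c\Big(\Phi(\Omega)-\frac{\alpha^2}{16}\Big)\log N=c\,\Phi(\Omega)\log N .$$

Finally $\Phi(\Omega)\le\log N$, so the example has at most $N^{c\log N}$ matches. □

### Proof of the corollaries

**(1)** The reduction of [Valiant and Vazirani 86] runs in randomised polynomial time. It always sends unsatisfiable formulas to unsatisfiable formulas. It sends a satisfiable formula, with inverse polynomial probability, to one with exactly one satisfying assignment.

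Apply Theorem 1 to its output, and run the supposed test up to its time bound. In the two cases just described, the clause lies in $\mathcal L$, so the test is correct. Repeat polynomially many times, and accept if some run reports a match.

**(2)** Run the test on $(C_\varphi,E_\varphi)$ for the time that it would be allowed if $M(C_\varphi,N)$ were $N^{c\log N}$. This is quasi-polynomial in $|\varphi|$. If the test halts, it decides $\varphi$. If not, Theorem 1 shows that $\varphi$ has at least two satisfying assignments. □

### Proof of Theorem 2

Take a legal example that has a match, and draw a match uniformly. Then $h=H(X,Y,Z)$ is the logarithm of the number of matches.

Each variable lies in two triples whose union marks $X,Y,Z$. For $X$, $Y$ or $Z$, take two triples that together contain all three. For any other variable, take a face containing it and the triple that joins it to two of $X,Y,Z$. A triple has entropy at most $\log N$. By submodularity, every variable has entropy at most

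$$\mu=2\log N-h.$$

Starting from $(X,Y,Z)$, perform three replacements:

1. replace $Z$ by two conditionally independent copies $Z_0,Z_1$, given $(X,Y)$;
2. replace $Y$ by two such copies $Y_0,Y_1$, given $(X,Z_0,Z_1)$;
3. replace $X$ by two such copies $X_0,X_1$, given $(Y_0,Y_1,Z_0,Z_1)$.

Let $B$ be the resulting 6-tuple. Each $(X_i,Y_j,Z_k)$ is distributed as $(X,Y,Z)$, and so defines a match.

For a tuple $Q$ of $l$ of these variables, put $\Delta(Q)=l\mu-H(Q)\ge0$. If $V_0,V_1$ are conditionally independent copies of $V$ given $Q$, then

$$\Delta(Q,V_0,V_1)=2\Delta(Q,V)-\Delta(Q)\le2\Delta(Q,V).$$

Therefore $6\mu-H(B)\le8(3\mu-h)$.

Let $r_{ij}$ be the value of $R_{ij}$ forced by $(X_i,Y_j)$. Define $s_{jk}$ from $(Y_j,Z_k)$, $t_{ik}$ from $(X_i,Z_k)$ and $t'$ from $(X_1,Z_1)$ in the same way. We claim that $r_{00},r_{01},r_{10},s_{00},s_{01}$ determine $B$. Use the face with indices $(i,j,k)$ in the match $(X_i,Y_j,Z_k)$.

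- The four faces with $j=0$ give all the $t_{ik}$.
- The faces $(0,1,0)$ and $(0,1,1)$ give $s_{10}$ and $s_{11}$.
- The face $(1,1,0)$ gives $r_{11}$, and the last face gives $t'$.
- The values $t_{11}$ and $t'$ give $X_1$.
- From $X_1$, the values $r_{10},r_{00},r_{01},s_{00},s_{01}$ give in turn $Y_0,X_0,Y_1,Z_0,Z_1$.

Each of the five values is distributed as a variable of the clause, so $H(B)\le5\mu$. Hence $\mu\le8(3\mu-h)$, that is, $8h\le23\mu$. Substituting for $\mu$ gives $31h\le46\log N$. □

### Proof of Theorem 3

We use the iterated switching lemma in its decision tree form.

**Fact 2** [Håstad 86], [Linial et al. 93]**:** There is a constant $\kappa$ with the following property. Let a Boolean function have an unbounded fan-in circuit of size $S$ and depth $d$, and let $k\ge\log_2S$. Leave each input free independently with probability $(\kappa k)^{-d}$, and fix the others uniformly. Except with probability $O(S2^{-k})$, the restricted function has a decision tree of depth at most $k$.

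Suppose that a machine of size $W\le N^{3/2-\varepsilon}$ decides the problem in $t$ steps. We may assume $\varepsilon<1$. Put $r=\lfloor\sqrt N\rfloor$, $\delta=\varepsilon/2$ and $m=\lfloor r^{2-\delta}\rfloor$.

*Step 1: random examples.*

Define eleven *lines*: the eight faces, and the sets

$$\{X,Y\}\cup\{R_{ij}\},\qquad\{Y,Z\}\cup\{S_{jk}\},\qquad\{X,Z,T'\}\cup\{T_{ik}\}.$$

Their sizes sum to 43. Two lines share at most one variable, and each triple lies in exactly one line.

An *array* has $m$ slots for each line $\ell$, each holding a tuple in $[r]^\ell$. It defines an example as follows. Discard every tuple that agrees in two coordinates with the tuple in another slot of the same line. For each literal, write the projection of each surviving tuple of its line at the input position of that slot. Fill the other positions with facts made of fresh constants.

This example is legal. No filler takes part in a match, since every variable occurs in several literals. Two coordinates identify a surviving tuple, so a match restricts on every line to a tuple of the array. A uniform array therefore has a match with probability at most

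$$r^{16}\,m^{11}\,r^{-43}\le r^{-5}.$$

Draw a uniform array $B$, a uniform assignment $\theta$ of the sixteen variables in $[r]$, and a uniform slot $s_\ell$ on each line. For $b\in\{0,1\}^{11}$, obtain $B^b$ from $B$ by writing $\theta|_\ell$ in slot $s_\ell$ whenever $b_\ell=1$.

A planted tuple is discarded with probability $O(m/r^2)=o(1)$. So the example of $B^{1\cdots1}$ has a match with probability $1-o(1)$. If $b$ has a single 1, then $B^b$ is uniform. With probability $1-o(1)$, none of these eleven examples has a match.

It now suffices to show that, with probability $1-o(1)$, the answer of the machine on $B^b$ depends on at most one coordinate of $b$. The answer on $B^{1\cdots1}$ then equals the answer on one of the eleven examples, which is a contradiction.

*Step 2: pairs of coordinates.*

An *observation* is one of the following, taken at a given step:

- the history of a processor, that is, all the values that it has read;
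- the content of a cell, tagged with its last writer and the time of writing.

There are $O(Wt)$ observations, each of $O(t\log N)$ bits. Each bit is computed from the array by a circuit of polynomial size and depth $O(t)$. Indeed, discarding tuples, reading, resolving conflicts and applying a function to $O(\log N)$ bits all have constant depth circuits of polynomial size, as in [Stockmeyer and Vishkin 84].

Say that an observation *joins* two lines $\ell\ne\ell'$ if it depends on both $b_\ell$ and $b_{\ell'}$ when the other coordinates of $b$ are 0. We claim that this has probability at most $r^{-3+2\delta+o(1)}$.

Let $\lambda$ be the probability of the same event when the two planted tuples are drawn independently. The actual distribution is this one, conditioned on agreement at the shared variable if there is one. So the actual probability is at most $r\lambda$.

To bound $\lambda$, draw two independent uniform arrays. Let a uniform bit $u_s$ choose, for each slot $s$, the array from which its tuple is taken. For fixed arrays, the observation is a function $g(u)$. Call a pair of slots *active at $u$* if $g$ depends on both of their bits when the other bits are fixed as in $u$. Then $\lambda$ is the probability that a uniform slot of $\ell$ and a uniform slot of $\ell'$ form an active pair.

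Apply Fact 2 to all the bits of $g$, with $k$ a large enough multiple of $\log N$, and fix the inputs that are not free according to $u$. Each slot is free with probability

$$\xi=(\log N)^{-O(t)}=r^{-o(1)},$$

independently of $u$. Except with probability at most $m^{-2}$, the restriction of $g$ has a decision tree of depth $D=O(t\log^2N)$. It is obtained by running the trees of the bits one after another.

If two free slots form an active pair, one of them, say $s$, is queried on the path of $u$. The other is queried on that path, or on the path of $u$ with $u_s$ flipped. So there are at most $2D^2$ active pairs of free slots. Taking expectations gives

$$\xi^2m^2\lambda\le2D^2+1.$$

Thus $\lambda\le r^{-4+2\delta+o(1)}$, and the claim follows.

Since $W=O(r^{3-2\varepsilon})$ and $2\delta=\varepsilon$, a union bound shows that, with probability $1-o(1)$, no observation joins two lines.

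*Step 3: induction on time.*

Assume that no observation joins two lines. We show that every observation, as a function on all of $\{0,1\}^{11}$, depends on at most one coordinate. This holds initially, since each input cell is computed from one line.

*Reading.* If the old history of a processor is constant, the processor reads a fixed cell, and the claim is inherited from that cell. Otherwise the old history depends on one coordinate $b_\ell$. For each value of $b_\ell$, the processor reads a fixed cell. If the value in one of these cells depended on $b_{\ell'}$ with $\ell'\ne\ell$, the new history would join $\ell$ and $\ell'$. So the new history depends on $b_\ell$ only.

*Writing.* Fix a cell. Treat its old tagged content as an extra writer, of lowest priority, that always writes. The action of each writer on the cell depends on at most one coordinate.

Let $P$ be the first writer, in order of priority, that writes for some $b$. If $P$ always writes, its action determines the new content. Otherwise $P$ writes a fixed value exactly on a half-cube $b_\ell=\beta$. Let $P'$ be the first writer that writes somewhere on the opposite half.

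If the action of $P'$ is constant on that half, the new content depends on $b_\ell$ only. If not, this action depends on a single coordinate $b_{\ell'}$, with $\ell'\ne\ell$. Flipping $b_{\ell'}$ on that half changes the value or the tag. Flipping $b_\ell$ changes the tag. The new content would then join $\ell$ and $\ell'$, which is excluded.

In particular, the answer cell depends on at most one coordinate of $b$, as required. □
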